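# A short proof of Pap's theorems on node-capacitated multiflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of two results of Pap. In an undirected graph with integer node-capacities, a maximum half-integral multiflow can be found in strongly polynomial time. So can a maximum integral multiflow, provided that the parities of the capacities are given, as in the original theorem.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes, with terminals $A=\{a_1,\dots,a_k\}\subseteq V$ and node-capacities $c\in\mathbb N^V$. The task is to send as much flow as possible between distinct terminals, with at most $c(v)$ units through each node $v$. The flow may be fractional, or it may be required to be half-integral or integral.

The fractional problem is a linear program. Pap [14] proved that the half-integral problem is solvable in strongly polynomial time, and that the same holds for the integral problem when the parities of the capacities are part of the input. His model of computation has no rounding operation, so a fractional optimum cannot simply be rounded down and repaired. We prove both results in the same model. The outside tools are strongly polynomial linear programming for matrices with small entries and, for the integral problem only, Mader's formula and Lovász' algorithm for node-disjoint paths. All three are also used in [14].

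We keep the outline of [14]: assign a region to each terminal, solve the half-integral problem constrained by the regions, and finish with a proximity lemma. Each step gets a shorter argument.

- The regions are balls around the terminals, for a length function obtained from one linear program.
- The region-constrained problem is half-integral because the equations defining a vertex of its polytope can be written so that each variable occurs at most twice.
- The proximity lemma follows from the uncapacitated formula of Mader by counting.

Section 2.2 compares this with the earlier proofs and says which ideas come from them.

## 2 Definitions

We may assume that $G$ is simple. For a function $f$ and a set $X$, write $f(X)=\sum_{x\in X}f(x)$. Let $\mathcal P$ be the set of paths whose ends are distinct terminals. Terminals are allowed as inner nodes. This changes nothing, since a path can be cut short at its second terminal.

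For $m:\mathcal P\to\mathbb R_+$, the *traffic* through a node $v$ is $\mu_m(v)=\sum_{P\ni v}m(P)$, and the *size* of $m$ is $|m|=\sum_P m(P)$. We call $m$ a *packing* for $c$ if $\mu_m\le c$. The largest size of a packing is denoted by $\nu^*(c)$, and that of an integral packing by $\nu(c)$. A packing is stored by listing the paths of its support with their values.

A multiflow can also be given as a family of flows, one for each pair of terminals. Summation of paths and path decomposition translate between the two descriptions, preserving size and (half-)integrality. We therefore work with packings only.

### 2.1 Min-max results

The linear program for $\nu^*(c)$ has a half-integral dual optimum [5] and a half-integral primal optimum [13, 14]. We use neither fact, and the second is reproved in Theorem 6.2. The integral problem is governed by Mader's formula [11], of which Schrijver [15] gave a short proof. In [14] a capacitated version is derived from the structure theorem of Sebő and Szegő [17]. We need only the original formula.

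### 2.2 Algorithmic results

Polynomial time algorithms were given by Pap [13] and, for the half-integral problem, by Babenko and Karzanov [1]. Three strongly polynomial approaches are relevant here.

Pap [14] finds the regions by $O(k^2n)$ linear programs and justifies them by two rerouting arguments. He proves half-integrality by building an auxiliary $b$-matching problem for each vertex of a polytope. His proximity lemma, which goes back to [13] and was inspired by Gerards [6], rests on eight slackness conditions for the capacitated formula.

Babenko and Karzanov [2] solve the more general minimum cost half-integral problem. Following Karzanov [9], they divide the graph into zones by an optimal dual length function. Their proof of half-integrality uses odd barriers for integer flows in bidirected graphs.

Hirai [7] solves the half-integral problem by submodular flows and discrete convexity. His algorithm is combinatorial, which ours is not. He also describes Pap's passage to the integral problem as the solution of a single small instance. Iwata and Yokoi [8] apply Pap's technique to edge-capacities.

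From Pap we take the region constraint, the observation that at most one of the inequalities (5) matters at each node, and the truncation of path multiplicities. From [9, 2] we take the length program (7) and the balls of radius $p/2$. Conditions (4)–(5) also appear in [2]. The pairing in Claim 5.4 is McNaughton's wrap-around rule [12]. Our contribution is the direct half-integrality argument that this combination permits, and the counting proof of proximity in Lemmas 4.3 and 7.1.

## 3 On strongly polynomial running time

### 3.1 The model

The permitted operations on numbers are addition, subtraction, multiplication, division and comparison. An algorithm is *strongly polynomial* if its number of steps is bounded by a polynomial in the dimension of the input (for us, in $n$), and the numbers it produces are longer than the input by at most such a polynomial factor. Rounding is not permitted.

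### 3.2 Linear programming

**Theorem 3.1** (Tardos [18]; see also Frank and Tardos [4]). *Given a matrix $M$ with entries in $\{0,\pm1,\pm2\}$ and integer vectors $b,w$, an optimal solution of $\max\{wz: Mz\le b\}$, if one exists, can be found in strongly polynomial time. If the feasible set is bounded, the solution can be required to be a vertex.*

We call this algorithm twice. Every other number we compute is either a sum of at most $n$ entries of its output or a half-integer of absolute value at most $(c(V)+1)\cdot\mathrm{poly}(n)$. So the growth of numbers needs no further attention.

### 3.3 Parity of the capacities

For a triangle of terminals, each of capacity $\beta$, we have $\nu=\lfloor 3\beta/2\rfloor$. Solving the integral problem thus reveals the parity of $\beta$. As in [14], we assume for the integral problem that the set of nodes of odd capacity is given. This makes $\lfloor c/2\rfloor$ computable. The half-integral problem needs no such assumption.

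## 4 Mader's min-max formula

Let $H$ be a graph with disjoint node sets $T_1,\dots,T_k$. A *$\mathcal T$-path* is a path with its ends in two different sets $T_i$. A *barrier* is a family of disjoint node sets $U,B_1,\dots,B_r$ such that every $\mathcal T$-path has a node in $U$ or two nodes in the same $B_j$. Its *value* is
$$|U|+\sum_{j=1}^r\left\lfloor |B_j|/2\right\rfloor .$$

**Theorem 4.1** (Mader [11]; see [15]). *The maximum number of node-disjoint $\mathcal T$-paths equals the minimum value of a barrier.*

In [15] the minimum is taken over barriers of a special form. Since every barrier gives an upper bound, we may take it over all of them.

**Theorem 4.2** (Lovász [10]; see [16, Section 73.1a] or [3]). *A maximum family of node-disjoint $\mathcal T$-paths can be found in time polynomial in the size of $H$.*

The *expanded graph* $G^c$ has $c(v)$ copies of each node $v$, and two copies are adjacent when their originals are. Let $T_i$ consist of the copies of $a_i$. A *lift* of $P\in\mathcal P$ is obtained by choosing one copy of each node of $P$. Every lift is a $\mathcal T$-path. Conversely, the node set of a $\mathcal T$-path contains a lift, because it projects to a walk between distinct terminals.

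Hence $\nu(c)$ is the maximum number of disjoint $\mathcal T$-paths in $G^c$, and Theorem 4.2 gives a maximum integral packing in time polynomial in $n+c(V)$. Also, the barrier condition in $G^c$ has to be checked only for lifts.

**Lemma 4.3.** *For every $c\in\mathbb N^V$, the graph $G^c$ has a barrier of value $\nu(c)$ with $r\le n^2$.*

*Proof.* Among the barriers of value $\nu(c)$ take one with the fewest nodes, and omit any empty $B_j$. Suppose that the copies of some node $v$ meet at least $n$ of the sets $B_j$. In a lift containing a copy of $v$, we can exchange that copy for one in a set $B_j$ that is missed by the other nodes of the lift, as these number at most $n-1$. So the other nodes satisfy the barrier condition by themselves. Therefore all copies of $v$ can be removed from the barrier, contrary to its choice. Thus the copies of each node meet fewer than $n$ of the sets $B_j$, and $r\le n^2$. ∎

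## 5 Region-constrained multiflows

In this section and the next, attach to each terminal $a_i$ a new leaf $s_i$, called a *source*, with no capacity constraint. Extend each path of $\mathcal P$ to the sources at its two ends.

*Regions* are disjoint node sets $R_1,\dots,R_k$ with $s_i\in R_i$. Let $Q$ be the set of nodes in no region. A packing is *region-constrained* if each path in its support, say from $s_i$ to $s_j$, consists of a path in $R_i$, then at most one node of $Q$, and then a path in $R_j$.

We need a standard fact about bidirected incidence matrices, whose proof we include. The *norm* of a row or column is the sum of the absolute values of its entries.

**Lemma 5.1.** *Let $M$ be an integer matrix whose columns have norm at most $2$, and let $b$ be an integer vector. If $Mz=b$ has a unique solution, then this solution is half-integral.*

*Proof.* Discard dependent rows, so that $M$ is square and nonsingular. A row of norm 1 assigns an integer to one variable; substitute it and use induction. If there is no such row, then counting shows that all rows and columns have norm exactly 2. The system then splits into independent blocks. Each block is a single equation $\pm2z_1=b_1$ or a cycle of equations
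$$\pm z_1\pm z_2=b_1,\quad\dots,\quad\pm z_h\pm z_1=b_h.$$
For any variable $z_i$ of a cycle, elimination around the cycle leaves an equation $\alpha z_i=\beta$ with $\alpha\in\{0,\pm2\}$ and $\beta\in\mathbb Z$. Nonsingularity excludes $\alpha=0$. ∎

**Theorem 5.2.** *Given $G$, $A$, $c\in\mathbb N^V$ and regions, the maximum size of a region-constrained packing is attained by a half-integral one, which can be found in strongly polynomial time.*

*Proof.* Subdivide every edge between two different regions by a new node, and put this node in $Q$. Give it capacity $c(V)$, which no packing can exceed. Now each path of a region-constrained packing has exactly one node in $Q$. We view the path as two directed paths running from its sources to that node.

Accordingly, introduce an arc $uv$ whenever $u$ and $v$ are adjacent, $u$ lies in a region, and $v$ is not a source. Every arc stays in its region or enters $Q$, and no arc starts in $Q$. Let $R$ be the set of non-source nodes in the regions. Take a variable $y(e)$ for each arc $e$ and a variable $t(v)$ for each $v\in R\cup Q$. For $q\in Q$, write $y_i(q)$ for the sum of $y$ over the arcs from $R_i$ to $q$. Consider the program

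$$
\begin{aligned}
&\max\ t(Q)\quad\text{subject to} &&&&(1)\\
&y\ge0,\qquad 0\le t\le c, &&&&(2)\\
&y(\delta^{in}(v))=t(v),\qquad y(\delta^{out}(v))=t(v) &&\text{for } v\in R, &&(3)\\
&\textstyle\sum_i y_i(q)=2t(q) &&\text{for } q\in Q, &&(4)\\
&y_i(q)\le t(q) &&\text{for } q\in Q,\ 1\le i\le k, &&(5)
\end{aligned}
$$

where $\delta^{in}(v)$ and $\delta^{out}(v)$ are the sets of arcs entering and leaving $v$.

A region-constrained packing $m$ gives a feasible solution with $t=\mu_m$ and $t(Q)=|m|$. Here (5) holds because the two halves of a path come from different regions. The feasible set is bounded, so Theorem 3.1 finds an optimal vertex. The next two claims turn this vertex into the required packing.

**Claim 5.3.** *Every vertex $(y,t)$ of the polytope (2)–(5) is half-integral.*

The vertex is the unique solution of its tight constraints, read as equations. In (3)–(4), the column of every variable has norm at most 2. Suppose that (5) is tight at $q$ for some index, and fix one such index $i$. Replace this equation and equation (4) at $q$ by the equivalent pair
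$$y_i(q)=t(q),\qquad \sum_{j\ne i}y_j(q)=t(q).\tag{6}$$
Each variable contributes to its column norm in (6) exactly what it contributed in (4). If (5) is also tight for some $j\neq i$, then $y$ is zero on all arcs into $q$ from the remaining regions. So $y_j(q)=t(q)$ follows from (6) and the tight bounds in (2), and can be omitted.

Do this at every such $q$, and then substitute the variables fixed by tight bounds in (2). Their values are integers, so Lemma 5.1 applies to the remaining system. This proves the claim.

**Claim 5.4.** *A half-integral solution of (2)–(5) can be converted, in strongly polynomial time, into a half-integral region-constrained packing of size $t(Q)$.*

By (3), $y$ is a flow from the sources to $Q$. Decompose it into paths and cycles with half-integral weights, at most as many as there are arcs, and discard the cycles. A path from $s_i$ stays in $R_i$ until its last node, and the paths from $s_i$ to $q$ have total weight $y_i(q)$.

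Fix $q\in Q$. Lay out the paths ending at $q$ as consecutive half-open intervals of $[0,2t(q))$, with lengths equal to their weights, keeping together the paths from each source. For $\theta\in[0,t(q))$, join the path at position $\theta$ to the path at position $\theta+t(q)$. By (5), each source occupies a half-open interval of length at most $t(q)$, so these two paths have different sources. Give each joined path a value equal to the length of the interval of those $\theta$ that produce it.

The pair changes only when $\theta$ or $\theta+t(q)$ reaches the start of an interval. So the values are half-integral, the number of paths does not increase, and only additions, subtractions and comparisons are needed. Doing this for every $q$ gives a packing of size $t(Q)$ whose traffic is at most $t\le c$. This proves the claim and the theorem. ∎

## 6 A strongly polynomial time algorithm for the half-integral problem

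It remains to choose regions that lose almost nothing.

**Lemma 6.1.** *Given $G$, $A$, $c\in\mathbb N^V$ and an integer $p\ge1$, one can find in strongly polynomial time regions for which some region-constrained packing has size at least $\nu^*(c)-c(V)/p$.*

*Proof.* Compute optimal node lengths $\ell\in\mathbb R^V$ for
$$\min\{\,c\cdot\ell:\ \ \ell\ge\mathbf 1,\ \ \ell(V(P))\ge p\ \text{ for all }P\in\mathcal P\,\},\tag{7}$$
where the sources have length 0. To apply Theorem 3.1, replace the path constraints by the following constraints on new variables $\pi_i\in\mathbb R^V$, for $1\le i\le k$:
$$\pi_i(a_i)\le\ell(a_i),\qquad \pi_i(v)\le\pi_i(u)+\ell(v)\ \text{ for adjacent }u,v\in V,\qquad \pi_i(a_j)\ge p\ \text{ for }j\ne i.$$
Summing these along a path gives its constraint in (7). Conversely, if $\ell$ is feasible in (7), we can take for $\pi_i(v)$ the smaller of $p$ and the length of a shortest path from $a_i$ to $v$. The length of a path always includes both of its ends.

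The dual of (7) maximizes $p|m|+c(V)-\mu_m(V)$ over all packings $m$. Let $m$ be optimal; we do not have to compute it. Comparison with a maximum packing gives $p|m|+c(V)\ge p\,\nu^*(c)$, so $m$ has the required size. By complementary slackness, every path in its support has length exactly $p$.

Let $R_i$ be the set of nodes that can be reached from $s_i$ by a path of length at most $p/2$. These sets are found by shortest path computations. By (7),

$(*)$ every connected subgraph containing two sources has total length at least $p$.

In particular, $R_i$ contains no source other than $s_i$. A node $v\in V$ lying in both $R_i$ and $R_j$, with $i\ne j$, would give a connected subgraph of length at most $p-\ell(v)<p$ containing $s_i$ and $s_j$. Hence the sets $R_i$ are disjoint.

Finally, take a path from $s_i$ to $s_j$ in the support of $m$. Let $v$ be its first node at which the accumulated length exceeds $p/2$. The part before $v$ lies in $R_i$. The part after $v$ has length less than $p/2$, so it lies in $R_j$. If $v$ were in $R_h$ for some $h\ne j$, then this last part together with a shortest path from $s_h$ to $v$ would violate $(*)$. So $v\in R_j\cup Q$, and $m$ is region-constrained. ∎

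**Theorem 6.2** (Pap [14]). *Given $G$, $A$ and $c\in\mathbb N^V$, a maximum half-integral node-capacitated multiflow can be found in strongly polynomial time. Its size is $\nu^*(c)$.*

*Proof.* For every $p$, Lemma 6.1 and Theorem 5.2 produce a half-integral packing of size at least $\nu^*(c)-c(V)/p$. Letting $p$ tend to infinity shows that $\nu^*(c)$ is a multiple of $\frac12$. The algorithm takes $p=2c(V)+1$. The size of its output is a multiple of $\frac12$ greater than $\nu^*(c)-\frac12$, and so equals $\nu^*(c)$. ∎

## 7 A strongly polynomial time algorithm for the integral problem

Once an integral packing is nearly maximum, all but a bounded part of each path multiplicity can be kept. Let $m$ be an integral packing for $c$, and let $\sigma=c-\mu_m$ be its unused capacity. Put
$$N=(n+1)^2,\qquad m'=\min(m,N),\qquad \sigma'=\min(\sigma,N),\qquad c'=\mu_{m'}+\sigma',\tag{8}$$
with the minima taken entrywise.

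**Lemma 7.1** (Proximity). *If $|m|\ge\nu(c)-n$, then adding $m-m'$ to any maximum integral packing for $c'$ gives a maximum integral packing for $c$.*

*Proof.* We have
$$c=c'+\mu_{m-m'}+(\sigma-\sigma').\tag{9}$$
So the sum in question is a packing for $c$, of size $\nu(c')+|m|-|m'|$. This size is at most $\nu(c)\le|m|+n$, whence $\nu(c')\le|m'|+n$. To prove that the packing is maximum, we construct a barrier in $G^c$ whose value equals its size.

By Lemma 4.3, $G^{c'}$ has a barrier $U,B_1,\dots,B_r$ of value $\nu(c')$ with $r\le n^2$. Give weight 1 to the nodes of $U$, weight $\frac12$ to the nodes of the sets $B_j$, and weight 0 to all other nodes. The total weight is at most
$$\nu(c')+\frac r2\ \le\ |m'|+n+\frac{n^2}2\ <\ |m'|+\frac N2.$$

By the definition of $c'$, the nodes of $G^{c'}$ can be partitioned into *pieces*: $m'(P)$ lifts of each path $P$, and $\sigma'(v)$ single copies of each node $v$. The *excess* of a lift is its weight minus 1, and the excess of a single copy is its weight. The excesses are nonnegative multiples of $\frac12$, and their sum is less than $N/2$. So fewer than $N$ pieces have positive excess.

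If $m(P)>m'(P)$, then $N$ of the pieces are lifts of $P$, and one of them has excess 0. Duplicate this piece $m(P)-m'(P)$ times. To duplicate a piece means to add a twin of each of its nodes, placing the twin in the same barrier set as the node, if any. Likewise, if $\sigma(v)>\sigma'(v)$, then one of the $N$ single copies of $v$ has excess 0; duplicate it $\sigma(v)-\sigma'(v)$ times.

By (9), the resulting graph is $G^c$. The enlarged sets form a barrier, because replacing each twin by its original turns a lift in $G^c$ into a lift in $G^{c'}$ that meets each barrier set equally often.

A lift of excess 0 has one node in $U$ or two nodes in one $B_j$, and no other node in the barrier. Duplicating it therefore raises the value by exactly 1. Duplicating a single copy of excess 0 leaves the value unchanged. The final value is thus $\nu(c')+|m|-|m'|$. ∎

**Theorem 7.2** (Pap [14]). *Given $G$, $A$, $c\in\mathbb N^V$ and the set of nodes of odd capacity, a maximum integral node-capacitated multiflow can be found in strongly polynomial time.*

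*Proof.* Apply Theorem 6.2 to the capacities $\lfloor c/2\rfloor$ and double the result. This gives a maximum integral packing $m$ for $2\lfloor c/2\rfloor$, whose support has polynomially many paths. Lowering one capacity by 1 lowers $\nu$ by at most 1, so $|m|\ge\nu(c)-n$.

Regard $m$ as a packing for $c$, and define $m'$ and $c'$ by (8). Then
$$c'(V)\le nN(|\mathrm{supp}(m)|+1),$$
which is polynomial in $n$. So Theorem 4.2, applied to $G^{c'}$, gives a maximum integral packing for $c'$ in time polynomial in $n$. By Lemma 7.1, adding $m-m'$ to it solves the problem. ∎

## 8 Conclusion

The algorithm for the half-integral problem solves (7), takes balls around the terminals, finds an optimal vertex of (1)–(5), and pairs up the paths of the resulting flow. Given the parities of the capacities, the integral problem needs one further step: a single disjoint paths computation in a graph of polynomial size. Both algorithms still depend on linear programming, and we claim no improvement on the running time of [7].
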